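# A Binary Counter for Tracking Matrix Approximation over Distributed Sliding Windows

Claude

*Autonomous unpublished manuscript*

***Abstract*—Suppose that $m$ sites observe streams of $d$-dimensional rows, and that a coordinator must always hold an $\varepsilon$-covariance sketch of the rows from the last $W$ time units. Zhang, Huang, Wei, Zhang and Lin showed that a deterministic one-way protocol achieves this with $O(\frac{md}{\varepsilon}\log(NR))$ words per window and $O(\frac{d}{\varepsilon^2}\log(NR))$ words of space per site. Here $N$ bounds the number of rows in a window and $R$ bounds the ratio of their squared norms. We give a short, self-contained proof in the same model (rows in time order, a common clock, one word per real number). Each site runs a binary counter whose digits are low-rank matrices, and sends the first and last $O(1/\varepsilon)$ rows that reach each digit in each period of length $W$. One telescoping identity yields the error, communication and space bounds, and the space drops to $O(\frac{d}{\varepsilon}\log(NR))$. The case $d=1$ gives their theorem on sums. A randomized two-way variant gives their sampling bounds for inputs fixed in advance.**

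## I. Introduction

Monitoring systems often collect vectors at many locations and need second-order statistics of the recent ones, for example to run PCA or to score anomalies. Forwarding every vector is too costly, so the locations must keep a small sketch up to date at a central node. Zhang et al. [1] introduced this problem for time-based windows. Their main deterministic result is that it can be solved with one-way communication proportional to $1/\varepsilon$.

**Motivations.** The proof of this result has many parts. Protocol DA2 of [1] combines Frequent Directions [2], the matrix exponential histogram [3], and three instances of the tracking protocol of [4], one of them run backwards in time. Protocol DA1 is easier to describe, but it needs $d^2$ additional space, and its communication analysis is written out only for a site that knows its window exactly. We show that one data structure and two elementary lemmas are enough.

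### A. Problem definitions

**Notations.** Vectors are rows. The *weight* of a row $a$ is $\|a\|^2$, and zero rows are ignored. We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Throughout, $0<\varepsilon\le1$, and $\log x$ inside $O(\cdot)$ means $\log_2(2x)$.

| Notation | Descriptions |
|---|---|
| $m$, $d$, $W$ | number of sites, row dimension, window length |
| $A_w$ | matrix of all rows with timestamps in $(t-W,t]$ at time $t$ |
| $N$ | upper bound on the number of rows in a window |
| $R$ | upper bound on the ratio of two row weights |

Table I: Symbols.

**Covariance sketch.** A matrix $B$ is an $\varepsilon$-covariance sketch of $A$ if
$$\|A^TA-B^TB\|\le\varepsilon\|A\|_F^2 .$$
By the triangle inequality, if the rows of $A$ are split into groups, then stacking $\varepsilon$-covariance sketches of the groups gives one of $A$.

**The tracking problem.** We use the model of [1]. Each row arrives at one site at the time given by its timestamp, and timestamps may coincide. All parties share a clock, and messages are delivered immediately. A real number occupies one word, and arithmetic, including the SVD, is exact. At every time the coordinator must be able to output an $\varepsilon$-covariance sketch of $A_w$. Neither $N$, $R$, nor the scale of the weights is known in advance.

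### B. Our contributions

**Deterministic tracking.** Theorem 1 proves the deterministic bounds of [1], with space smaller by a factor $1/\varepsilon$. The complete proof is in Section II-A and quotes no result on sketching or streaming. It uses the same records for arriving and for expiring rows. It therefore needs no backward pass, no histogram, no estimate of $\|A_w\|_F^2$, and no threshold that changes with time.

**Sums and sampling.** Two supplements cover the other bounds of [1]. Section II-B treats SUM tracking. Section III obtains the sampling bounds by assigning rows to levels at random.

| Protocol | Communication per window | Space per site |
|---|---|---|
| DA1 [1] | $\frac{md}{\varepsilon}\log(NR)$ | $d^2+\frac{d}{\varepsilon^2}\log(NR)$ |
| DA2 [1] | $\frac{md}{\varepsilon}\log(NR)$ | $\frac{d}{\varepsilon^2}\log(NR)$ |
| Theorem 1 | $\frac{md}{\varepsilon}\log(NR)$ | $\frac{d}{\varepsilon}\log(NR)$ |
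| Priority sampling [1], Theorem 2 | $(\frac{d}{\varepsilon^2}\log\frac1\varepsilon+m)\log(NR)$ | $\frac{d}{\varepsilon^2}\log\frac1\varepsilon\log(NR)$ |

Table II: Asymptotic costs in words. The last row is randomized and two-way; for Theorem 2 it has failure probability $\varepsilon^{\Theta(1)}$ per query.

The matrix bounds are proved for new protocols, not for the pseudocode of [1].

### C. Related work

The closest single-stream work is DS-FD, by Yin et al. [5], which builds on the snapshots of Lee and Ting [6]. It runs Frequent Directions and stores a direction, with a timestamp, once its weight passes a threshold. Copies with different thresholds run side by side. Our update step is theirs, and they already attain space $O(\frac d\varepsilon\log(NR))$ on a single stream. Bounding the discarded mass through its trace is Liberty's argument [2]. Merging weight into higher levels and keeping the latest records of each level come from exponential histograms [7] and waves [8].

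In the distributed setting, Chan et al. [9] track counts and item frequencies, using characteristic-set arguments that separate several kinds of updates. Cormode and Yi [10] introduced the split of a window into an expiring part and a growing part, which both [1] and this paper use. AeroSketch [11] attains the communication bound of [1] with faster updates and probabilistic guarantees, by means of randomized linear algebra. Our sampling variant combines priority sampling [12] with the level structure of Cormode et al. [13].

What we add is to chain the thresholds through carries and to analyze the chain by one identity that holds on every time interval. This reduces the distributed protocol to sending both ends of each level.

**Outline.** Section II proves the main theorem, Section III treats sampling, and Section IV concludes.

## II. Deterministic method

### A. Tracking a covariance sketch

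**High level idea.** Take $d=1$ and unit weights. A binary counter emits one carry of value $2^j$ for every $2^j$ arrivals, so these carries count the arrivals in any interval to within $2^j$. If an interval contains $K$ such carries, then $2^j$ is at most about a $1/K$ fraction of its count. Hence, for prefixes and suffixes of a stream, the first $K$ and last $K$ carries of each digit suffice. For matrices, each digit becomes a matrix of rank less than $k$, and it overflows when an eigenvalue becomes too large.

**The protocol.** Let $k=\lceil 9/\varepsilon\rceil$ and $K=3k$. Divide time into *epochs* $(iW,(i+1)W]$. A site has a matrix $D_j$ for each *level* $j\in\mathbb Z$, equal to zero when an epoch begins. Only levels that have received a row are stored. When row $a$ arrives at time $t$, the site calls INSERT$(a,t,\text{input})$.

**Algorithm 1** Matrix counter at a site

```
 1: procedure INSERT(row b, time t, type)
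 2:    j = ⌊log₂ ‖b‖²⌋.
 3:    Record (b, t, type) at level j; keep only that level's last K records.
 4:    if this is one of the first K records of level j then send it as a head.
 5:    M = D_j + bᵀb, with eigenvalues λ₁ ≥ λ₂ ≥ … and top unit eigenvector v.
 6:    if λ₁ ≥ 2^(j+1) then
 7:       c = √λ₁ · v;  D_j = M − cᵀc;  INSERT(c, t, carry).
 8:    else D_j = M − λ_k P, where P projects orthogonally onto the range of M.
 9: procedure END_OF_EPOCH()
10:    Send all kept records as tails; erase all levels.
```

We set $\lambda_i=0$ for $i>d$. The recursion ends, because each carry moves up one level (Lemma 1) and can only come from a nonzero $D_j$.

Fix a site and an interval $I=(s,t]$ inside one epoch. Let $A$ consist of the site's input rows in $I$, and let $F=\|A\|_F^2$. Among all records made during $I$, whether kept or not, let

$$B_j=\text{the inputs of level at least }j\text{, together with the carries of level exactly }j.$$

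Thus $B_j$ contains every record of level $j$ made during $I$, and none of a lower level. Call a level *full* if it receives at least $K$ records during $I$.

**Query.** The current window is the union of a suffix of the previous epoch and a prefix of the current one. For each site and each of these two intervals, the coordinator takes $B_{j+1}$, where $j$ is the highest full level. If no level is full, it takes $A$ itself. It outputs the stack of these $2m$ matrices.

**Analysis.** The first lemma describes a single step, and the second adds the steps up.

**Lemma 1.** *Each $D_j$ is always positive semidefinite, with rank less than $k$ and $\|D_j\|<2^{j+1}$. A carry made at level $j$ is recorded at level $j+1$. The matrix $\lambda_kP$ removed in line 8 satisfies $\|\lambda_kP\|=\operatorname{tr}(\lambda_kP)/k$.*

*Proof:* Use induction on the calls. In line 5, $M$ is positive semidefinite of rank at most $k$, and $\lambda_1\le\|D_j\|+\|b\|^2<2^{j+2}$. The quadratic forms of $M$ and $D_j$ agree on the hyperplane orthogonal to $b$, so the min-max principle gives $\lambda_2\le\|D_j\|<2^{j+1}$.

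Line 7 deletes the eigenvalue $\lambda_1$. This lowers the rank and leaves norm $\lambda_2$, and the carry has weight $\lambda_1\in[2^{j+1},2^{j+2})$.

In line 8 we have $\|M\|<2^{j+1}$. If $\lambda_k=0$, the rank is already less than $k$ and nothing is removed. Otherwise $P$ has rank $k$, and all $k$ positive eigenvalues decrease by the smallest one. ■

**Lemma 2.** *For every interval $I$ inside an epoch and every level $j$:*

*(a) $\|B_j\|_F^2\le F+k2^{j+1}$, and $\|B_j\|_F^2\le F$ if $I$ begins the epoch;*

*(b) $\|A^TA-B_j^TB_j\|\le F/k+2^{j+2}$.*

*Proof:* Let $D$ and $D'$ be the values of $\sum_{i<j}D_i$ at the start and end of $I$. By Lemma 1 both are positive semidefinite, with norm at most $\sum_{i<j}2^{i+1}=2^{j+1}$ and trace at most $k2^{j+1}$. Let $\Delta$ be the sum of the matrices removed in line 8 at levels below $j$ during $I$. By Lemma 1 and the triangle inequality, $\|\Delta\|\le\operatorname{tr}(\Delta)/k$.

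Add up the changes made to the levels below $j$ during $I$. A carry recorded below level $j$ is subtracted once and added once, so it cancels. What remains is that the inputs below level $j$ are added, while the carries of level $j$ and $\Delta$ are subtracted. The inputs of level at least $j$ lie in both $A$ and $B_j$, so
$$A^TA-B_j^TB_j=D'-D+\Delta. \tag{1}$$
Taking traces and dropping $\operatorname{tr}D'\ge0$ gives
$$\|B_j\|_F^2+\operatorname{tr}\Delta\le F+\operatorname{tr}D\le F+k2^{j+1}.$$
This proves (a), since $D=0$ when an epoch begins. It also gives $\|\Delta\|\le F/k+2^{j+1}$. Finally $\|D'-D\|\le2^{j+1}$, because both matrices lie between $0$ and $2^{j+1}$ times the identity. Now (1) proves (b). ■

**Theorem 1.** *In the model of Section I-A, the above deterministic protocol gives the coordinator an $\varepsilon$-covariance sketch of $A_w$ at all times. Messages go only from sites to the coordinator. The communication is $O(\frac{md}{\varepsilon}\log(NR))$ words per window, and each site uses $O(\frac d\varepsilon\log(NR))$ words of space.*

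*Proof:* Fix a site and one of the two intervals $I$ of a query. Suppose a level receives $n$ records during $I$. If $I$ is the prefix, these are the level's first $n$ records, and if $I$ is the suffix, they are its last $n$. So exactly $\min(n,K)$ of its heads, or respectively its tails, have timestamps in $I$. The coordinator therefore knows which levels are full, and it holds all records from $I$ of the other levels. This is all that the query needs.

If no level is full, the answer for $I$ is exact. Otherwise let $j$ be the highest full level. Its records have weight at least $2^j$, so Lemma 2(a) gives
$$3k\cdot2^j\le\|B_j\|_F^2\le F+2k\cdot2^j,\qquad\text{that is,}\qquad 2^j\le F/k .$$
By Lemma 2(b), the error of $B_{j+1}$ is at most $F/k+2^{j+3}\le9F/k\le\varepsilon F$. Stacking the $2m$ sketches proves correctness.

Within an epoch, no record is lighter than the lightest input, since carries move upward. By Lemma 2(a), no record is heavier than the total input weight. So at most $\log_2(NR)+2$ levels are used. Each level sends at most $2K$ records of $O(d)$ words per epoch, and a window meets at most two epochs. Each level stores a counter, at most $K$ records, and $D_j$ in the form of fewer than $k$ scaled eigenvectors. Line 5 is an SVD of a matrix with at most $k$ rows, which needs $O(kd)$ working space. ■

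**Sketch size.** The output can be reduced to $O(1/\varepsilon)$ rows. Each piece has $\|B_{j+1}\|_F^2\le F+k2^{j+2}\le5F$. Keeping the top $\lceil5/\varepsilon\rceil$ singular directions of the stack therefore adds error at most $\varepsilon\|A_w\|_F^2$, which is absorbed by running the protocol with $\varepsilon/2$.

**Update time.** Apply Lemma 2(a) to a prefix of an epoch. It shows that the carries of level $j$ weigh no more than the inputs below level $j$. An input $a$ of level $i$ thus accounts for at most $\sum_{j>i}\|a\|^2/2^j<2$ carries. So there are at most three calls per input on average, and the amortized time is $O(d/\varepsilon^2)$, or $O(1)$ when $d=1$. This matches the time that [11] reports for DA2. We do not obtain the $O(d/\varepsilon)$ time that [1] mentions for one subroutine of DA2.

### B. Deterministic SUM tracking

An item of weight $w>0$ is the one-dimensional row $\sqrt w$. Theorem 1 with $d=1$ therefore gives the bounds of Theorem 1 of [1].

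**Corollary 1.** *The sum of the positive weights in the window can be tracked deterministically within relative error $\varepsilon$, using $O(\frac m\varepsilon\log(NR))$ words of one-way communication per window and $O(\frac1\varepsilon\log(NR))$ words per site.*

In [1] these bounds are stated for a particular rule. A site holds an estimate $C'$ of its window sum $C$, and reports $C'$ whenever it differs from the last report by more than $\varepsilon C'$. For completeness we check that rule too, following the argument of [1], [9]. Nothing else in this paper depends on it.

Let $|C'-C|\le\varepsilon C/8$. The site can obtain such an estimate in the stated space from [7], or by simulating Corollary 1 locally. The last report is then always within $2\varepsilon C$ of $C$. Two consecutive reports differ by a factor exceeding $1+\varepsilon$, so the true sums differ by a factor exceeding
$$(1+\varepsilon)\frac{1-\varepsilon/8}{1+\varepsilon/8}\ge1+\varepsilon/2.$$
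Within an epoch, $C$ is the sum of a nondecreasing prefix weight and a nonincreasing suffix weight. Between consecutive reports, one of the two must change by a factor exceeding $1+\varepsilon/2$, possibly from or to zero. The nonzero values of each lie within a factor $NR$ of one another. So a site makes $O(\frac1\varepsilon\log(NR))$ reports per epoch.

## III. Sampling algorithm

The rule of sending both ends of each level also gives the bounds that are preferable for large $m$. Fix $0<\delta<1$, and now let $K=\lceil12\varepsilon^{-2}\ln(10/\delta)\rceil$.

**The protocol.** A row of weight $w$ receives priority $\rho=w/u$, with $u$ independent and uniform in $(0,1)$. Its level is $\lfloor\log_2\rho\rfloor$. There are no carries, and in each epoch the levels are shared by all sites.

- **Heads.** A site forwards each row unless its level is closed. On receiving the $K$th row of a level, the coordinator closes that level by a broadcast.
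- **Tails.** Each site keeps its last $K$ rows of each level. When the epoch ends, it reports the newest timestamp in each nonempty level. For each level the coordinator then fetches up to $K$ rows, always choosing the newest one not yet fetched. Each reply includes that site's next timestamp.

As in Theorem 1, for the prefix or suffix $I$ the coordinator knows the full levels and holds all rows of the others. If no level is full, it outputs all rows of $I$. Otherwise it sets $\theta=2^{j+1}$ for the highest full level $j$. It outputs the rows of $I$ with $\rho\ge\theta$, each rescaled to weight $\max(w,\theta)$. The two outputs are stacked.

**Analysis.** We use Bernstein's inequality in Hilbert space, a consequence of [14, Theorem 3.4]. If $Z_1,\dots,Z_n$ are independent with mean zero, $\|Z_i\|\le\theta$ and $\sum_i\mathsf E\|Z_i\|^2\le\sigma^2$, then
$$\Pr\Big[\big\|\textstyle\sum_iZ_i\big\|\ge x\Big]\le2\exp\Big(-\frac{x^2}{2\sigma^2+2\theta x/3}\Big).$$

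**Theorem 2.** *Let the input be fixed in advance. At any fixed time, the output of this two-way protocol is an $\varepsilon$-covariance sketch of $A_w$ with probability at least $1-\delta$. In any fixed window, with probability at least $1-\delta$, the communication is $O((Kd+m)\log(NR))$ words and each site uses $O(Kd\log(NR))$ words.*

*Proof:* Let $I$ have total weight $F>0$ over all sites, and let $\theta^*$ be the power of two in $[2F/K,4F/K)$. Since $\Pr[\rho\ge\theta]=\min(1,w/\theta)$, the expected number of rows with $\rho\ge\theta^*$ is at most $K/2$. By the Chernoff bound,
$$\Pr[\text{at least }K\text{ rows of }I\text{ have }\rho\ge\theta^*]\le e^{-K/6}. \tag{2}$$
Outside this event, any threshold chosen by the coordinator satisfies $\theta\le\theta^*$.

For a fixed $\theta$, the error matrix is the sum of $Z_a=(\mathbf 1[\rho\ge\theta]\,\theta/w-1)\,a^Ta$ over the rows with $w<\theta$. These terms are independent with mean zero, and they satisfy $\|Z_a\|_F\le\theta$ and $\mathsf E\|Z_a\|_F^2\le\theta w$. So the error exceeds $\varepsilon F$, even in Frobenius norm, with probability at most $2e^{-\varepsilon^2F/(3\theta)}$. Summing over $\theta=\theta^*,\theta^*/2,\dots$ gives at most $4e^{-\varepsilon^2K/12}$. Adding (2), and counting both intervals, bounds the failure probability by $10e^{-\varepsilon^2K/12}\le\delta$.

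For the cost, apply (2) to each of the at most two epochs that meet the window; note that $2e^{-K/6}\le\delta$. In each epoch, fewer than $K$ rows have $\rho\ge\theta^*$. They close no level and cost $O(Kd)$ words in total. All other priorities lie between the least weight and $\theta^*\le F$, so they occupy $O(\log(NR))$ levels. Each such level costs $O(Kd+m)$ words of communication and $O(Kd)$ words per site. ■

Taking $\delta=\varepsilon^{\Theta(1)}$ gives the last row of Table II, which also meets the weaker bounds listed in [1] for ES sampling. Theorem 2 concerns the sketch only. It does not assert that the coordinator holds a sample of a prescribed size.

## IV. Conclusion

We proved the deterministic tracking theorem of [1] from a binary counter with matrix digits. The trace of identity (1) limits the number of records in a level, and its norm limits the error. Because the identity holds on every interval of an epoch, arrival and expiration need no separate analyses, and a site only has to send the two ends of each level.
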